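\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\epsilon}
\newcommand{\bigO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hr}{\hat\rho}
\newcommand{\cV}{\mathcal V}

\title{Comparing quantum states over a classical channel\\ with joint-measurement shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two laboratories hold copies of two unknown quantum states and can exchange only classical messages. How many copies do they need to decide whether the states are equal or $\eps$-far in trace norm? For states of rank at most $r$ in dimension $d$, we prove that $\bigO(\sqrt{rd}/\eps^2+(r^2d)^{2/5}/\eps^{8/5})$ copies suffice and that no one-way protocol does better. The only message is a classical shadow, obtained from a joint measurement, and one real number. For general states and constant $\eps$ the bound is $\Theta(d^{6/5})$, compared with $\Theta(d^{3/2})$ for single-copy measurements and $\Theta(d)$ with a quantum channel. It stays optimal for any constant number of rounds. With unlimited interaction, we show that our bound is optimal for $r\le d^{1/3}$ and that general states need $d^{26/25-o(1)}$ copies. This disproves the $\bigO(d)$ bound conjectured by Arunachalam and Schatzki.

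The proofs use a joint observable that compares a shadow with an unknown state at all eigenvalue scales at once, an inequality for two-body correlations in states with short Young diagrams, and a matrix martingale argument for protocols with arbitrarily many rounds.
\end{abstract}

\section{Introduction}
How much of a quantum state can be conveyed by a classical message? The classical shadows task \cite{HKP20} is one way to ask this. Alice measures copies of an unknown state $\rho\in\C^{d\times d}$ and sends the result to Bob, who wants the expected value of a bounded observable $O$ with $\tr(O^2)\le B$. Grier, Liu and Mahajan \cite{GLM24} showed that a joint measurement on $\bigO(\sqrt{rB}/\eps^2)$ copies suffices when $\rho$ has rank $r$. Later work improved this bound \cite{PSW25,PSTW25} and proved a matching lower bound \cite{Sve26}.

In that task Bob's question is classical. Suppose instead that he holds copies of a second unknown state $\sigma$, and must decide whether $\rho=\sigma$ or $\|\rho-\sigma\|_1\ge\eps$. This is \emph{distributed closeness testing}, the decision problem behind cross-platform verification \cite{EVB20}. With a quantum channel it takes $\Theta(d/\eps^2)$ copies \cite{OW15,BOW19}. With single-copy measurements it takes $\Theta(d^{3/2}/\eps^2)$ copies: the parties measure in a shared random basis and run a classical test \cite{BCL20,CDVV14}, and this is optimal \cite{CHLL22}.

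What happens if each party can measure jointly, but the channel is classical? For estimating $\tr(\rho\sigma)$ to additive error, Anshu, Landau and Liu \cite{ALL22} proved that joint measurements give no advantage. Closeness testing in trace norm was left between $d$ and $d^{3/2}$. Arunachalam and Schatzki \cite{AS25} posed it as an open problem and stated the belief that $\bigO(d)$ copies suffice.

Our main result is that joint-measurement shadows give a polynomial saving, and that they are optimal messages for every rank, dimension and accuracy. Throughout, $\eps_0>0$ is a small absolute constant and $d\ge2$.

\begin{theorem}\label{thm:main}
For $\eps\le\eps_0$, the one-way sample complexity of distributed closeness testing for states of rank at most $r$ is
\[
\Theta\left(\frac{\sqrt{rd}}{\eps^2}+\frac{(r^2d)^{2/5}}{\eps^{8/5}}\right).
\]
\end{theorem}

The first term is the bound of \cite{GLM24} at $B=d$. For general states and $\eps\le d^{-1/2}$, the theorem gives $\bigO(d/\eps^2)$, so at high accuracy a quantum channel is of no use. Our second result limits what interaction can add.

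\begin{theorem}\label{thm:rounds}
Suppose a protocol solves distributed closeness testing with $n$ copies, and $\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] For any number of rounds, $n=\Omega(\sqrt{rd}/\eps^2)$. This matches Theorem~\ref{thm:main} when $r\le d^{1/3}\eps^{-4/3}$.
\item[(b)] If $r=d$ and there are $R$ rounds, then $n=\Omega(d^{6/5}/(R^{4/5}\eps^{8/5}))$.
\item[(c)] If $r=d$, then for any number of rounds, $n=\Omega(d^{26/25-o(1)}/\eps^{48/25})$.
\end{enumerate}
\end{theorem}

Part (c) refutes the conjectured $\bigO(d)$ bound. At constant $\eps$, part (a) essentially follows from \cite{ALL22,GHYZ24}; it is a by-product of our framework. Table~\ref{tab} summarizes the bounds.

\begin{table}[t]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|r|c|c|}\hline
&$r\le d^{1/3}$&$r=d$\\\hline
1-copy measurements&$\bigO(r\sqrt d)$ \cite{ALL22}&$\Theta(d^{3/2})$ \cite{BCL20,CHLL22}\\\hline
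Joint, $\bigO(1)$ rounds&$\Theta(\sqrt{rd})$&$\Theta(d^{6/5})$\\\hline
Joint, any number of rounds&$\Theta(\sqrt{rd})$&$\Omega(d^{26/25-o(1)})$, $\bigO(d^{6/5})$\\\hline
Quantum channel&$\Theta(r)$ \cite{OW15,BOW19}&$\Theta(d)$ \cite{OW15,BOW19}\\\hline
\end{tabular}
\caption{Sample complexity of distributed closeness testing at constant $\eps$. The two middle rows follow from Theorems~\ref{thm:main} and~\ref{thm:rounds}.}\label{tab}
\end{table}

\subsection{Proof overview and technical contributions}

\paragraph{Comparing at All Scales} A natural test estimates $\|\rho-\sigma\|_2^2$ from shadows. Its variance grows with $\tr(\rho\sigma)$, and one large shared eigenvalue brings the cost back to $d^{3/2}$. Wadhwa and Chen \cite{WC26} met this term in state certification. They removed it by bucketing the eigenvectors of $\sigma$, which requires knowing $\sigma$. We replace the squared distance by the Bregman divergence of a polynomial $\Phi$ with $\Phi''(x)\approx1/(x+1/q)$, where $q=\min\{r,\sqrt n\}$. This plays the role of the normalization in the classical tester of \cite{CDVV14}. The only term of the divergence that involves both states is linear in $\rho$, so an ordinary shadow $\hr$ supplies it. Each party estimates the tangent plane of $\tr\Phi$ at its own state, evaluated at $\hr$, and the two numbers are compared.

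\paragraph{From Protocols to Scores} Our hard states have the form $xx^\dagger/\|x\|_2^2$, where Alice's and Bob's matrices are correlated Gaussians. The derivative of the acceptance probability in the correlation is controlled by the inner product of the two parties' \emph{scores}, the gradients of their log-likelihoods. Short Young diagrams force a small score, as in the tomography lower bound of \cite{CLL24}. This settles one-way protocols. Interactive detection of correlation has been studied classically in \cite{HLPS19,GSTW23}.

\paragraph{Two-Body Correlations and Many Rounds} With interaction, a party can make a partial measurement that sharpens its later measurements. Theorem~\ref{thm:twobody} bounds this effect: the two-body correlations of any state with short rows are dominated by one-body terms and a term with small partial traces. Applying it once per round gives part (b). For part (c) we adapt the ``cleanup'' idea of \cite{GSTW23}, in which directions of large posterior variance are revealed as they appear. Revealing a direction would disturb a quantum state, so we only regress on it, and we bound the error this introduces.

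\subsection{Discussion and open problems}
For general states and unlimited interaction, we do not close the gap between the exponents $26/25$ and $6/5$. We expect $6/5$ to be correct. By part (b), a polynomial improvement would require polynomially many rounds. Parts (b) and (c) use full-rank instances, and we have not extended them to intermediate ranks. We also make no claim about the gate complexity of the measurement in Section~\ref{sec:step2}.

\section{Preliminaries}
We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the spectral norm, and $\ip XY=\tr(X^\dagger Y)$. For a matrix $Y$, the collective operator on a tensor power is $\overline Y=\sum_iY_i$, where $Y_i$ acts on factor $i$. For a Hermitian operator $M$ we write $M(\xi,\eta)=\ip\xi{M\eta}$ and $M(\xi)=M(\xi,\xi)$. If $M\succeq0$ we write $|\xi|_M=M(\xi)^{1/2}$. The notation $\lesssim$ hides an absolute constant. We use the standard factorization
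\begin{equation}\label{eq:douglas}
N\preceq K+G\ \Longrightarrow\ N^{1/2}=Z_1K^{1/2}+Z_2G^{1/2}\ \text{ with }\|Z_1\|,\|Z_2\|\le1\qquad(N,K,G\succeq0).
\end{equation}

\begin{definition}[Distributed Closeness Testing]
Alice receives $\rho^{\otimes n}$ and Bob receives $\sigma^{\otimes n}$, where both states have rank at most $r$. In each round one party applies an arbitrary instrument to all of its registers and announces the outcome. The transcript determines the verdict. With probability at least $2/3$, they must accept if $\rho=\sigma$ and reject if $\|\rho-\sigma\|_1\ge\eps$. A protocol is \emph{one-way} if Alice moves once and then Bob moves once.
\end{definition}

We take instruments to have finitely many outcomes; the message in our protocol can be rounded with arbitrarily small effect. A protocol is then a finite tree. Each node carries positive operators $(A,B)$ such that the node is reached with probability $\tr(A\rho^{\otimes n})\tr(B\sigma^{\otimes n})$. When Alice moves, the children are $(A_s,B)$ with $\sum_sA_s=A$, and likewise for Bob.

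\subsection{Representation theory}
Schur--Weyl duality gives $(\C^d)^{\otimes n}\cong\bigoplus_\lambda Q_\lambda\otimes P_\lambda$. Call a vector in $Q_\lambda$ \emph{coherent} if it is a multiple of $U^{\otimes n}$ applied to the highest weight vector, for a unitary $U$.

\begin{fact}[See \cite{FH91}]\label{fact:rep}
Let $\lambda$ have $k$ rows.
\begin{enumerate}
\item[(i)] For every unit vector $u$, we have $0\preceq\overline{uu^\dagger}\preceq\lambda_1I$ on $Q_\lambda$.
\item[(ii)] $Q_\lambda$ embeds equivariantly in the row symmetric subspace $\bigotimes_{i=1}^k\mathrm{Sym}^{\lambda_i}(\C^d)$.
\item[(iii)] Coherent vectors span $Q_\lambda$, and $M^{\otimes n}$ preserves coherence for every invertible $M$.
\item[(iv)] For a coherent unit vector $\psi$, put $T_\psi=U\,\mathrm{diag}(\lambda)U^\dagger$. Then $\ip\psi{\overline Y\psi}=\tr(T_\psi Y)$ and $\|(\overline Y-\tr(T_\psi Y))\psi\|^2\le\tr(T_\psi Y^\dagger Y)$.
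\end{enumerate}
\end{fact}
The second half of (iii) follows from the QR decomposition. For (iv), take $U=I$ and let $E_{ab}$ be the matrix units. The vectors $\overline{E_{ab}}\psi$ vanish for $a<b$, and for $a>b$ they are orthogonal with squared norm $\lambda_b-\lambda_a$.

\begin{lemma}[Diagram Size]\label{lem:rows}
If $\lambda$ is measured on $\rho^{\otimes n}$, then
\[
\Pr[\lambda\text{ has at least }j\text{ rows}]\le\binom nj\frac1{j!},\qquad
\Pr[\lambda_1\ge j]\le\binom nj\frac{(1+j\|\rho\|)^j}{j!}.
\]
\end{lemma}
\begin{proof}
The number of rows and $\lambda_1$ are distributed as the lengths of the longest strictly decreasing and weakly increasing subsequences of $n$ letters drawn from the spectrum of $\rho$ (see \cite{OW15}). A fixed set of $j$ letters is strictly decreasing with probability at most $1/j!$. It is weakly increasing with probability $\frac1{j!}\sum_{\pi\in S_j}\prod_{\text{cycles }c}\tr\rho^{|c|}\le\frac1{j!}\prod_{i<j}(1+i\|\rho\|)$. Take a union bound.
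\end{proof}

\section{Building the tester}
Fix a batch size $n$ and let $q=\min\{r,\sqrt n\}$. Define the polynomials
\[
F(x)=\int_0^q\bigl(1-(1-sx/n)^n\bigr)\frac{ds}s,\qquad\Phi(x)=\int_0^xF(t)\,dt .
\]
Since $xF'(x)=1-(1-qx/n)^n$, we have
\begin{equation}\label{eq:Fprime}
\frac1{x+1/q}\le F'(x)\le\frac2{x+1/q}\qquad(0\le x\le1).
\end{equation}
For a Hermitian matrix $H$, let $J_H(\tau)=\tr\Phi(\tau)+\tr((H-\tau)F(\tau))$. This is the tangent plane of $\tr\Phi$ at $\tau$, evaluated at $H$.

\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: One-way closeness tester}
\begin{enumerate}
\item Alice measures $n$ copies of $\rho$ to obtain a shadow $\hr$ (Section~\ref{sec:step1}).
\item With $2n$ more copies she obtains an estimate $Z_A$ of $J_{\hr}(\rho)$ (Section~\ref{sec:step2}). She sends $(\hr,Z_A)$. With $2n$ copies of $\sigma$, Bob obtains an estimate $Z_B$ of $J_{\hr}(\sigma)$ in the same way.
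\item Bob accepts if and only if $Z:=Z_A-Z_B\le q\eps^2/(16r)$.
\end{enumerate}\end{minipage}}\end{center}

\subsection{Step 1: The row symmetric shadow}\label{sec:step1}
Alice measures $\lambda$, which has some number $k\le r$ of rows. As in \cite{GLM24}, she maps the state equivariantly into the row symmetric subspace. Identify that subspace with the polynomials in $z\in\C^{d\times k}$ that are homogeneous of degree $\lambda_i$ in column $i$, with the standard complex Gaussian inner product. She applies the measurement whose outcome on $\psi$ has density $|\psi(\bar z)|^2$ relative to the Gaussian measure, and sets $\hr=(zz^\dagger-kI)/n$.

The directions of the columns of $z$ are the outcomes of the row symmetric measurement of \cite{GLM24}, and their lengths are independent noise. The following bound was proved for other estimators in \cite{PSW25,PSTW25}. For this measurement it has a short proof.

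\begin{lemma}\label{lem:shadow}
We have $\E\hr=\rho$. For Hermitian $O$,
\[
\Var[\tr(O\hr)]\lesssim\frac{\tr(\rho O^2)}n+\frac{q\tr(O^2)}{n^2},\qquad\text{and}\qquad
\E(\hr-\rho)^2\lesssim\frac{d\rho+I}n+\frac{qd}{n^2}I .
\]
\end{lemma}
\begin{proof}
The procedure is unitarily covariant, so take $O=\mathrm{diag}(o_a)$. Then $\tr(O\hr)$ depends only on the moduli $|z_{ai}|$. Integrating over phases shows how these can be sampled: measure in the monomial basis to get exponents $n_{ai}$, and then draw independent $|z_{ai}|^2\sim\mathrm{Gamma}(n_{ai}+1)$. Put $n_a=\sum_in_{ai}$. Given $\lambda$ and the exponents, $n\tr(O\hr)$ has mean $\sum_ao_an_a$ and variance $\sum_ao_a^2(n_a+k)$.

By equivariance, $(n_a)_a$ is multinomial with parameters $(n,(\rho_{aa})_a)$. So the estimator is unbiased, with variance at most $2\tr(\rho O^2)/n+\E[k]\tr(O^2)/n^2$. Lemma~\ref{lem:rows} gives $\Pr[k\ge j]\le(e^2n/j^2)^j$, and hence $\E k\lesssim q$. For the last claim, fix a unit vector $u$, apply the variance bound to the Hermitian and anti-Hermitian parts of $ue_b^\dagger$, and sum over a basis $(e_b)$.
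\end{proof}

\subsection{Step 2: Measuring the tangent plane}\label{sec:step2}
For a state $\tau$ and an operator $h$ on $p$ copies, let $\|h\|_\tau^2=\frac12\tr(\tau^{\otimes p}(h^\dagger h+hh^\dagger))$. We use the Hoeffding decomposition of a quantum U-statistic \cite{GB10}, in the following form. Appendix~\ref{app} has a proof.

\begin{lemma}\label{lem:hoeffding}
Let $J$ be a real polynomial of degree at most $n'$ on Hermitian matrices. There is an observable $\hat J$ on $n'$ copies whose mean on $\tau^{\otimes n'}$ is $J(\tau)$ for every state $\tau$. If $J(\tau+\delta)=J(\tau)+\sum_{p=1}^{n'}\tr(h_p\delta^{\otimes p})$ for all Hermitian $\delta$, then its variance at $\tau$ is at most $\sum_p\binom{n'}p^{-1}\|h_p\|_\tau^2$.
\end{lemma}

We call $h_p$ a \emph{kernel} for the degree-$p$ part. Each party measures $\hat J_H$ with $H=\hr$ and $n'=2n$.

\begin{lemma}\label{lem:tangent}
The variance of $\hat J_H$ on $\tau^{\otimes2n}$ is $\lesssim\frac qn\tr\bigl(\min(I,q\tau)(H-\tau)^2\bigr)+\frac{q^2}{n^2}$.
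\end{lemma}
\begin{proof}
Let $E=H-\tau$ and $b=\tr(\min(I,q\tau)E^2)$. Let $F_p(\delta)$ be the degree-$p$ part of $F(\tau+\delta)$. The degree-$p$ part of $\tr\Phi(\tau+\delta)$ is $\frac1p\tr(\delta F_{p-1}(\delta))$. So for $p\ge1$ the degree-$p$ part of $J_H(\tau+\delta)$ is
\begin{equation}\label{eq:parts}
\tr(EF_p(\delta))-(1-1/p)\tr(\delta F_{p-1}(\delta)).
\end{equation}
With $a=I-s\tau/n$, which satisfies $0\preceq a\preceq I$, we have for $p\ge1$
\[
F_p(\delta)=-\int_0^q\frac{ds}s\Bigl(-\frac sn\Bigr)^p\sum_{t_0+\dots+t_p=n-p}a^{t_0}\delta a^{t_1}\cdots\delta a^{t_p}.
\]
The sum has $\binom np$ terms. At most $\frac pn\binom np$ of them share a given value of $t_0$, or of $t_p$.

The function $\tr(M_1\delta\cdots M_p\delta)$ has a kernel $h$ equal to $M_1\otimes\dots\otimes M_p$ times a cyclic permutation. If $M_2,\dots,M_p$ are contractions, then $\|h\|_\tau\le\|M_1\|_\tau$.

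For the first term of \eqref{eq:parts}, take $M_1=a^{t_p}Ea^{t_0}$, so that $\|M_1\|_\tau^2\le\frac12\tr(\tau(a^{2t_0}+a^{2t_p})E^2)$. We also have $\sum_{t<n}\tau a^{2t}\preceq\frac ns\min(I,q\tau)$. By Cauchy--Schwarz, the sum over $(t_0,\dots,t_p)$ has a kernel of norm at most $\binom np\sqrt{pb/s}$. Multiplying by $(s/n)^p$ and integrating gives a kernel of norm at most $2q^{p-1/2}\sqrt b/p!$.

The second term of \eqref{eq:parts} vanishes for $p=1$. For $p\ge2$ all its factors $M_i$ are contractions, so it has a kernel of norm at most $q^{p-1}/(p-1)!$.

Since $\binom{2n}p\ge n^p/p!$ for $p\le n+1$, and $q^2\le n$, Lemma~\ref{lem:hoeffding} bounds the variance by
\[
\frac{8b}q\sum_{p\ge1}\frac{(q^2/n)^p}{p!}+\frac2n\sum_{j\ge1}\frac{(j+1)(q^2/n)^j}{j!}\lesssim\frac{qb}n+\frac{q^2}{n^2}.\qedhere
\]
\end{proof}

\subsection{Expected value of \texorpdfstring{$Z$}{Z}}
Let $\rho$ and $\sigma$ have eigenpairs $(\alpha_i,u_i)$ and $(\beta_j,v_j)$. Put $w_{ij}=|\ip{u_i}{v_j}|^2$, $\Delta=\rho-\sigma$, and
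\[
D=\sum_{i,j}w_{ij}\frac{(\alpha_i-\beta_j)^2}{\alpha_i+\beta_j+1/q}.
\]
Note that $w_{ij}(\alpha_i-\beta_j)^2=|u_i^\dagger\Delta v_j|^2$, so $\|\Delta\|_2^2\le3D$.

\begin{lemma}\label{lem:mean}
If $\rho=\sigma$ then $\E Z=0$. In general, $\E Z\ge D/2$ and $D\ge q\|\Delta\|_1^2/(4r)$.
\end{lemma}
\begin{proof}
Since $J_H$ is affine in $H$,
\[
\E Z=J_\rho(\rho)-J_\rho(\sigma)=\sum_{i,j}w_{ij}\bigl[\Phi(\alpha_i)-\Phi(\beta_j)-F(\beta_j)(\alpha_i-\beta_j)\bigr].
\]
This is at least $D/2$ by Taylor's theorem and \eqref{eq:Fprime}. Next let $O=\mathrm{sign}(\Delta)$, which has rank at most $2r$. By Cauchy--Schwarz,
\[
\|\Delta\|_1^2=\tr(O\Delta)^2\le D\sum_{i,j}|v_j^\dagger Ou_i|^2(\alpha_i+\beta_j+1/q)\le D(2+2r/q)\le4rD/q.\qedhere
\]
\end{proof}

\subsection{Variance of \texorpdfstring{$Z$}{Z}}
\begin{lemma}\label{lem:var}
$\Var Z\lesssim qd/n^2+qD/n$.
\end{lemma}
\begin{proof}
For $\tau\in\{\rho,\sigma\}$, the matrix $\min(I,q\tau)$ has norm at most $1$ and trace at most $q$. Also $\E(\hr-\sigma)^2=\E(\hr-\rho)^2+\Delta^2$. Lemmas~\ref{lem:shadow} and~\ref{lem:tangent} therefore give
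\[
\E\Var[Z\mid\hr]\lesssim\frac qn\Bigl(\frac{d+q}n+\frac{q^2d}{n^2}+\|\Delta\|_2^2\Bigr)+\frac{q^2}{n^2}\lesssim\frac{qd}{n^2}+\frac{qD}n .
\]
Up to an additive constant, $\E[Z\mid\hr]=\tr(\hr(F(\rho)-F(\sigma)))$. Integrating \eqref{eq:Fprime} and using $|\log(x/y)|\le|x-y|/\sqrt{xy}$, we get $(F(\alpha)-F(\beta))^2\le4q(\alpha-\beta)^2/(\alpha+1/q)$. Since $q/n\le1/q$, Lemma~\ref{lem:shadow} gives
\[
\Var\E[Z\mid\hr]\lesssim\frac1n\sum_{i,j}w_{ij}\Bigl(\alpha_i+\frac qn\Bigr)(F(\alpha_i)-F(\beta_j))^2\lesssim\frac qn\|\Delta\|_2^2\lesssim\frac{qD}n.\qedhere
\]
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}
Let $t_0=q\eps^2/(16r)$. If $\rho=\sigma$ then $\E Z=D=0$. If $\|\Delta\|_1\ge\eps$ then $D\ge4t_0$ and $\E Z-t_0\ge D/4$. In both cases Chebyshev's inequality bounds the error probability by $\bigO(qd/(nt_0)^2+q/(nt_0))$. This is below $1/3$ once $n\ge Cr\sqrt{d/q}/\eps^2$ for a large constant $C$. The cases $q=r$ and $q=\sqrt n$ give the two terms of the theorem.\qed

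\section{Lower bounds}
Fix a successful $n$-copy protocol. We assume that $d$ exceeds a large constant. For smaller $d$, all our bounds follow from the $\Omega(1/\eps^2)$ copies needed to distinguish two fixed pure states at distance $\eps$. Set
\[
m=400n,\qquad\ell=\lceil100\sqrt m\rceil .
\]

\subsection{Reduction to scores}
Let $g$ be a $d\times w$ standard complex Gaussian matrix, and let $C_1$ be a large constant. We use two ensembles, the second only when $r=d$:
\begin{align*}
\text{tall:}\quad&w=\min\{r,\lfloor d/C_1\rfloor\},&&\nu=m/(dw),&&x=\sqrt\nu\,g;\\
\text{square:}\quad&w=d,&&\nu=m/(C_1d^2),&&x=\sqrt{m/d}\,I+\sqrt\nu\,g.
\end{align*}
Define $y_c$ in the same way from $cg+\sqrt{1-c^2}\,g'$, where $g'$ is an independent copy of $g$. Let $\rho_x=xx^\dagger/\|x\|_2^2$. Call $x$ \emph{regular} if all eigenvalues of $x^\dagger x$ lie in $[\frac m{2w},\frac{2m}w]$. This holds with probability $1-e^{-\Omega(d)}$ \cite{Ver12}. The next lemma is proved in Appendix~\ref{app}.

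\begin{lemma}\label{lem:far}
In both ensembles, $\|\rho_x-\rho_{y_c}\|_1\gtrsim\sqrt{1-c^2}$ with probability $1-e^{-\Omega(d)}$.
\end{lemma}

Give each party a Poisson number of copies, with mean $\|x\|_2^2$ for Alice. Her state is then $vv^\dagger$, where
\[
v=e^{-\|x\|_2^2/2}\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sqrt{j!}}.\qquad\text{Also put}\qquad
v_\xi=e^{-\|x\|_2^2/2}\bigoplus_{j\ge0}\frac1{\sqrt{j!}}\frac d{dt}\Big|_{t=0}(x+t\xi)^{\otimes j}.
\]
The parties run the protocol on $n$ of their copies, padding if they have too few. For regular $x$, padding has probability below $0.01$.

If $m\le w^2$, let $\Pi$ project onto the isotypic components whose diagrams fit in an $\ell\times\ell$ box. Otherwise let $\Pi=I$. In the first case a regular $x$ has $\|x\|^2\le2\sqrt m\le\ell$, and averaging Lemma~\ref{lem:rows} over the number of copies gives
\[
1-\tr(\Pi vv^\dagger)\le2\bigl(e^2(2m+2\ell\sqrt m)/\ell^2\bigr)^\ell<0.001 .
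\]
Replace every node $(A,B)$ by $(\Pi A\Pi,\Pi B\Pi)$, so that the root is $(\Pi,\Pi)$. Since $\Pi$ commutes with $vv^\dagger$, this changes the acceptance probability on regular inputs by at most $0.002$.

For $A\succeq0$, define a number $p_A$, a $d\times d$ matrix $\Gamma_A$, and an operator $\Sigma_A$ on $\C^{d\times w}$ by
\begin{gather*}
p_A=\tr(Avv^\dagger),\qquad\tr(\Gamma_AX)=e^{-\|x\|_2^2}\frac d{dt}\Big|_{t=0}\tr\Bigl(A\bigoplus_j\frac{(xx^\dagger+tX)^{\otimes j}}{j!}\Bigr),\\
\Sigma_A(\xi)=\bigl\|A^{1/2}(v_\xi-\ip x\xi v)\bigr\|_2^2 .
\end{gather*}
All three are positive and linear in $A$. At $A=I$ they equal $1$, $I$ and $I$. The \emph{score} is $S_A=(\Gamma_A/p_A-I)x$, or $0$ if $p_A=0$. Taking $X=\xi x^\dagger$ shows that $\tr(v^\dagger A(v_\xi-\ip x\xi v))=p_A\ip{S_A}\xi$. So the derivative of $p_A$ as $x$ moves in direction $\xi$ is $2p_A\,\mathrm{Re}\ip{S_A}\xi$, and by Cauchy--Schwarz
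\begin{equation}\label{eq:cs}
p_A|S_A\rangle\langle S_A|\preceq\Sigma_A .
\end{equation}
Bob's quantities are defined in the same way from his matrix $y$. Let
\[
V(x,y)=\sum_{\text{leaves }(A,B)}p_Ap_B\,|\ip{S_A}{S_B}|^2,
\]
and let $V^*$ be its supremum over regular $x$ and $y$. By \eqref{eq:cs} and bilinearity along the tree, for all $x,y$,
\begin{equation}\label{eq:trivial}
V(x,y)\le\sum_{\text{leaves}}\tr(\Sigma_A\Sigma_B)\le dw .
\end{equation}

\begin{lemma}[Testing Requires Correlated Scores]\label{lem:reduction}
$m^2\eps^4(V^*+1)\gtrsim d^2w^2$.
\end{lemma}
\begin{proof}
Let $a(c)=\E\sum_{\text{accepting leaves}}p_Ap_B$, evaluated at $(x,y_c)$. Choose $c_0\in[0,1]$ with $1-c_0^2=C\eps^2$ for a large constant $C$. By Lemma~\ref{lem:far} and the estimates above, $a(1)\ge0.6$ and $a(c_0)\le0.4$. Gaussian integration by parts gives
\[
a'(c)=2\nu\,\mathrm{Re}\,\E\sum_{\text{accepting leaves}}p_Ap_B\ip{S_A}{S_B}.
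\]
Hence $|a'(c)|\le2\nu\sqrt{\E V(x,y_c)}\le2\nu\sqrt{V^*+1}$, where \eqref{eq:trivial} handles the irregular inputs. Integrate from $c_0$ to $1$ and use $\nu\le m/(dw)$.
\end{proof}

It remains to bound $V$. Until Section~\ref{sec:finish}, assume $m\le w^2$ and fix regular $x$ and $y$.

\begin{proposition}\label{prop:oneway}
For a one-way protocol, $V\le4\ell d$.
\end{proposition}
\begin{proof}
The map $v$ intertwines isotypic projectors. So for a unit vector $u\in\C^w$, Fact~\ref{fact:rep}(i) gives $u^\dagger x^\dagger\Gamma_Axu=\tr(Av\,\overline{uu^\dagger}\,v^\dagger)\le\ell p_A$. Hence $\Gamma_Axx^\dagger\Gamma_A\preceq\ell p_A\Gamma_A$, and $p_A\|S_A\|_2^2\le2\ell\tr\Gamma_A+2\ell wp_A$. For each message $A$, summing \eqref{eq:cs} over Bob's outcomes gives $\sum_Bp_B|\ip{S_A}{S_B}|^2\le\|S_A\|_2^2$. Multiply by $p_A$ and sum over messages.
\end{proof}

\subsection{Two-body correlations under short rows}
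Let $\tau$ be a state on a finite direct sum of tensor powers of $\C^d$, supported on diagrams with $\lambda_1\le\ell$. Define its one-body matrix $T$ by $\tr(TY)=\tr(\tau\overline Y)$, so that $0\preceq T\preceq\ell I$. Fix a matrix $0\preceq T_0\preceq\ell I$, write $\tilde Y=\overline Y-\tr(T_0Y)$, and let
\[
W_\tau(Y)=\tr(\tau\tilde Y\tilde Y^\dagger)-\tr(TYY^\dagger)=\tr(\tau\tilde Y^\dagger\tilde Y)-\tr(TY^\dagger Y).
\]
The two expressions agree because $[\overline Y,\overline{Y^\dagger}]=\overline{[Y,Y^\dagger]}$.

\begin{theorem}[Two-Body Inequality]\label{thm:twobody}
Let $\Lambda\succeq0$, and suppose that $\sum_j|\tr(XY_j)|^2\le\tr(X^2\Lambda)$ for all Hermitian $X$. Then for all $s>0$,
\[
\sum_jW_\tau(Y_j)\le\frac12\sum_j\tr\bigl(T(sY_j^\dagger Y_j+s^{-1}Y_jY_j^\dagger)\bigr)+(2+s+s^{-1})\,\ell\tr((T+T_0)\Lambda).
\]
\end{theorem}
\begin{proof}
Let $b=2+s+s^{-1}$, $z=b\ell\tr(T_0\Lambda)$, and
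\[
Z=\frac12\sum_j\bigl((1+s)Y_j^\dagger Y_j+(1+s^{-1})Y_jY_j^\dagger\bigr)+b\ell\Lambda,\qquad
\mathcal H=\frac12\sum_j(\tilde Y_j\tilde Y_j^\dagger+\tilde Y_j^\dagger\tilde Y_j)-\overline Z-z .
\]
The claim is $\tr(\tau\mathcal H)\le0$. We show that $\mathcal H\preceq0$ on each $Q_\lambda$ with $\lambda_1\le\ell$, using a Hubbard--Stratonovich linearization.

Let $\omega_j$ be independent uniform phases, and put
\[
\mathcal X=\sum_j(s^{1/2}\omega_j\tilde Y_j+s^{-1/2}\bar\omega_j\tilde Y_j^\dagger),\qquad
\mathcal T=\exp\bigl(\sqrt\eta\,\mathcal X-\eta(\overline Z+z)\bigr).
\]
As $\eta\to0$, we have $\E\mathcal T=I+\eta\mathcal H+o(\eta)$ and $\E\mathcal T^\dagger\mathcal T=I+\eta(2\mathcal H+\E\mathcal X^\dagger\mathcal X)+o(\eta)$. For a coherent unit vector $\psi$, Fact~\ref{fact:rep}(iv) gives
\begin{align*}
\ip\psi{(2\mathcal H+\E\mathcal X^\dagger\mathcal X)\psi}
&=\sum_j\bigl((1+s)\|\tilde Y_j\psi\|^2+(1+s^{-1})\|\tilde Y_j^\dagger\psi\|^2\bigr)-2\tr(T_\psi Z)-2z\\
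&\le b\sum_j|\tr((T_\psi-T_0)Y_j)|^2-2b\ell\tr((T_\psi+T_0)\Lambda)\le0 .
\end{align*}
The last step uses $(T_\psi-T_0)^2\preceq2\ell(T_\psi+T_0)$. So $\E\|\mathcal T\psi\|\le(1+o(\eta))\|\psi\|$, uniformly over coherent $\psi$.

Each $\mathcal T$ is a scalar multiple of a tensor power of an invertible matrix, so it preserves coherence. Applying $k$ independent copies with $\eta=t/k$ and letting $k\to\infty$ gives $\|e^{t\mathcal H}\psi\|\le\|\psi\|$ for all $t>0$. Coherent vectors span $Q_\lambda$, so $\mathcal H$ has no positive eigenvalue.
\end{proof}

We apply this to the square ensemble. Put $L=4\ell$ and $\kappa=d/\sqrt m\ge1$, so that $L\lesssim d/\kappa$. Write $\Lambda\otimes\Lambda'$ for the operator $\xi\mapsto\Lambda\xi\Lambda'$ on $\C^{d\times d}$. Discard the nodes with $A=0$ or $B=0$. Since $x$ is invertible, all remaining nodes have $p_A>0$. For such a node take
\[
\tau=v^\dagger Av/p_A,\qquad T=x^\dagger\Gamma_Ax/p_A,\qquad T_0=x^\dagger x,
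\]
where $T$ is the one-body matrix of $\tau$. Define
\begin{gather*}
\Gamma_1=(x^\dagger)^{-1}(T+T_0)x^{-1},\qquad\Gamma_2=\|x^{-1}\|^2(T+T_0),\qquad G_1=\Gamma_1\otimes I,\qquad G_2=I\otimes\Gamma_2,\\
W(\xi)=W_\tau(x^{-1}\xi),\qquad G=G_1+G_2,\qquad N=W+G,\qquad K_0=|S_A\rangle\langle S_A| .
\end{gather*}
Superscripts $A$ and $B$ distinguish the two parties. Call $K\succeq0$ \emph{thin} if, for all $\Lambda\succeq0$,
\[
\tr(K(\Lambda\otimes I))\le L\tr(\Gamma_1\Lambda)\qquad\text{and}\qquad\tr(K(I\otimes\Lambda))\le L\tr(\Gamma_2\Lambda).
\]

Walk down the tree, moving from $(A,B)$ to $(A_s,B)$ with probability $p_{A_s}/p_A$, and likewise for Bob. In the rest of the analysis of $V$, expectations refer to this walk. By linearity in $A$, the matrices $W,\Gamma_1,\Gamma_2$ are martingales that change only when their owner moves. So every bilinear function of Alice's and Bob's matrices is also a martingale. Moreover $V\le\E\tr(K_0^AK_0^B)$, evaluated at the leaves.

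\begin{lemma}\label{lem:structure}
At every node the following hold.
\begin{enumerate}
\item[(i)] $I\preceq\Gamma_i\lesssim\kappa I$ and $\tr\Gamma_i\lesssim d$. At the root, $\Gamma_i\lesssim I$ and $W\preceq2I$. In particular $\E\tr(\Gamma_i^A\Gamma_i^B)\lesssim d$ at all times.
\item[(ii)] $K_0$ is thin, $W+G_1\succeq K_0$, and $W+G_2\succeq0$.
\item[(iii)] For $0<s\le1$ and $\{i,j\}=\{1,2\}$, there is a thin $K$ with $W\preceq K/s+sG_i+G_j/s$. In particular $N\preceq K+2G$ for some thin $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $v_\xi=v\overline{x^{-1}\xi}$, and so $\Sigma_A=p_AW+\Gamma_A\otimes I$. Part (i) follows from regularity, $T\preceq\ell I$, $\tr T\le\ell^2$, and the root bounds $p_\Pi\ge1/2$, $\Gamma_\Pi\preceq I$ and $\Sigma_\Pi\preceq I$.

For (ii), thinness follows from $S_A=(x^\dagger)^{-1}(T-T_0)$ and $(T-T_0)^2\preceq2\ell(T+T_0)$. For $Y=x^{-1}\xi$ we have
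\begin{equation}\label{eq:onebody}
\tr(TYY^\dagger)\le G_1(\xi),\qquad\tr(TY^\dagger Y)\le G_2(\xi).
\end{equation}
The two inequalities in (ii) then follow from \eqref{eq:cs} and from the second formula for $W_\tau$.

For (iii), let $P=\sum_k|\xi_k\rangle\langle\xi_k|$, and suppose $P\preceq\Lambda_1\otimes I+I\otimes\Lambda_2$ with $\Lambda_1,\Lambda_2\succeq0$. Evaluating this at $(x^\dagger)^{-1}X$ shows that $Y_k=x^{-1}\xi_k$ satisfies the hypothesis of Theorem~\ref{thm:twobody} with $\Lambda=x^{-1}\Lambda_1(x^\dagger)^{-1}+\|x^{-1}\|^2\Lambda_2$. The theorem, with parameter $s$ or $1/s$, and \eqref{eq:onebody} give
\[
\tr\bigl(P(W-sG_i-G_j/s)\bigr)\le\frac Ls\bigl(\tr(\Gamma_1\Lambda_1)+\tr(\Gamma_2\Lambda_2)\bigr).
\]
By semidefinite duality, the infimum of the right side over $\Lambda_1,\Lambda_2$ is $\max_{K\text{ thin}}\tr(PK)/s$. The thin operators form a compact convex set, so the minimax theorem yields one $K$ that works for all $P$.
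\end{proof}

\subsection{Protocols with few rounds}
\begin{proposition}\label{prop:rounds}
In the square ensemble, an $R$-round protocol has $V\lesssim R^2Ld$.
\end{proposition}
\begin{proof}
Call $K$ \emph{admissible} for a party if it is thin and $|\xi|_K\le|\xi|_N+|\xi|_{2G}$ for all $\xi$. Then $K_0$ is admissible. By Minkowski's inequality, averaging admissible operators over the children of a node gives an admissible operator at that node.

Apply \eqref{eq:douglas} to $N\preceq K+2G$, and let $K_*=K^{1/2}Z_1^\dagger Z_1K^{1/2}\preceq K$. Then $\bigl||\xi|_{K_*}-|\xi|_N\bigr|\le|\xi|_{2G}$. So $K_*$ is admissible, and every admissible $K'$ satisfies
\begin{equation}\label{eq:dominate}
|\xi|_{K'}\le|\xi|_{K_*}+2|\xi|_{2G}.
\end{equation}

Let $U$ be the maximum of $\tr(KK')$ over $K$ admissible for Alice and $K'$ admissible for Bob. Consider a node where Alice moves. Let $(K,K')$ be an optimal pair at a random child, and let $\bar K=\E K$. Bob's matrices do not change, so \eqref{eq:dominate} and Minkowski's inequality give
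\[
(\E U_{\rm child})^{1/2}\le\tr(\bar KK_*^B)^{1/2}+2\tr(2\bar KG^B)^{1/2}\le U^{1/2}+\Bigl(8L\sum_i\tr(\Gamma_i^A\Gamma_i^B)\Bigr)^{1/2}.
\]
The same holds when Bob moves. By Minkowski's inequality again and Lemma~\ref{lem:structure}(i), each round increases $(\E U)^{1/2}$ by $\bigO(\sqrt{Ld})$. At the root $K'\lesssim I$ and $\tr K\lesssim Ld$, so $U\lesssim Ld$. At the leaves $V\le\E U$.
\end{proof}

\subsection{Protocols with any number of rounds}
\begin{proposition}\label{prop:any}
In the square ensemble, every protocol has $V\le d^{2+o(1)}\kappa^{-1/6}$.
\end{proposition}

Let $\theta=\kappa^{1/2}$ and $M=4G+\theta I$. In the analysis we attach to each party a growing subspace $\cV\subseteq\C^{d\times d}$, initially zero. It defines two positive operators,
\[
N_\cV(\xi)=\min_{\zeta\in\cV}N(\xi-\zeta),\qquad
f(\xi)=\max_{\zeta\in\cV}\bigl[2\,\mathrm{Re}\,W(\xi,\zeta)-N(\zeta)\bigr].
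\]
For fixed $\cV$, the first is concave and the second is convex in $(W,N)$. Enlarging $\cV$ decreases the first and increases the second. The rank of $f$ is at most $\dim\cV$.

After each move we perform a \emph{cleanup} for the party that moved. While $N_\cV\not\preceq M$, we choose $\zeta$ with $M(\zeta)=1$ and $N_\cV\zeta=\gamma M\zeta$ for some $\gamma>1$, and add $\zeta$ to $\cV$. This subtracts $\gamma M|\zeta\rangle\langle\zeta|M$ from $N_\cV$. No cleanup is needed at the root. Thus $f$ is a submartingale that starts at $0$ and changes only on its owner's turns.

\begin{lemma}\label{lem:bellman}
At the leaves, $V\lesssim\E\tr(f^AM^B)+\E\tr(M^Af^B)+\theta Ld$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:structure}(ii), $N\pm W\succeq0$. So there are linear maps $e_1,e_2$ into a Hilbert space with $e_i^\dagger e_i=N$ and $e_1^\dagger e_2=W$. Then $(N-f)(\xi)=\min_{\zeta\in\cV}\|e_2\xi-e_1\zeta\|^2$ and $\|e_2\xi-e_1\xi\|^2=2G(\xi)$. So after each cleanup,
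\begin{equation}\label{eq:clean}
0\preceq N-f\preceq4G+2N_\cV\preceq3M .
\end{equation}
Hence $h=3M-N+f$ is a positive submartingale. Only one party moves at a time, so $\tr(h^Ah^B)$ is a submartingale. Subtract the martingale $\tr((3M^A-N^A)(3M^B-N^B))$, which has the same initial value, and use $f\preceq N$. This gives
\[
\E\tr(f^Af^B)\le3\,\E\tr(f^AM^B)+3\,\E\tr(M^Af^B).
\]
Finally $K_0\preceq N\preceq f+3M$, so $\tr(K_0^AK_0^B)\le\tr(f^Af^B)+3\tr(f^AM^B)+3\tr(M^AK_0^B)$. The last term has mean $\bigO(\theta Ld)$ because $K_0^B$ is thin.
\end{proof}

To count cleanup steps we use a weak form of the noncommutative John--Nirenberg inequality (compare \cite{JM07}). It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:jn}
Let $u_1,\dots,u_{d^2}\in\C^{d^2}$ be bounded random vectors adapted to a filtration $(\mathcal F_j)$. Suppose $\E[\sum_{i>j}u_iu_i^\dagger\mid\mathcal F_j]\preceq2I$ for all $j\ge0$. Then $\E\|\sum_iu_iu_i^\dagger\|\le d^{o(1)}$.
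\end{lemma}

\begin{lemma}[Few Cleanup Steps]\label{lem:few}
At the leaves, $\E\dim\cV\le d^{1+o(1)}L/\theta$.
\end{lemma}
\begin{proof}
Let $\zeta_1,\zeta_2,\dots$ be the vectors added to $\cV$, padded with zeros, and let $\Omega=\sum_i|\zeta_i\rangle\langle\zeta_i|$. The operator $(M+N_\cV)^{-1}$ lies between $0$ and $I/\theta$. It is a submartingale under the protocol's moves, since inversion is operator convex and decreasing. Each cleanup step increases it by $\frac\gamma{1+\gamma}|\zeta\rangle\langle\zeta|\succeq\frac12|\zeta\rangle\langle\zeta|$. By optional stopping, the vectors $u_i=\sqrt\theta\,\zeta_i$ satisfy the hypothesis of Lemma~\ref{lem:jn}. Hence $\E\|\Omega\|\le d^{o(1)}/\theta$.

When $\zeta_i$ is added, $(N-2G)(\zeta_i)\ge\gamma-1/2\ge1/2$. Since $N-2G$ is a martingale, at the leaves
\[
\tfrac12\E\dim\cV\le\E\tr(\Omega(N-2G))\le\E\tr(\Omega K)\lesssim Ld\,\E\|\Omega\|,
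\]
where $K$ is the thin operator from Lemma~\ref{lem:structure}(iii).
\end{proof}

\begin{lemma}[Size of $f$]\label{lem:size}
Let $k=\dim\cV$, $0<s\le1$, $\beta\ge1$, and $0\preceq\Lambda\lesssim\kappa I$. Then
\begin{align}
\tr(f(\Lambda\otimes I))&\lesssim(L/s+sd)\tr(\Gamma_1\Lambda)+k\kappa/s^2,\label{eq:A}\\
\tr f&\lesssim Ld/s+k(s\kappa+\beta/s)+d^2/\beta.\label{eq:B}
\end{align}
The bound \eqref{eq:A} also holds with $I\otimes\Lambda$ and $\Gamma_2$ in place of $\Lambda\otimes I$ and $\Gamma_1$.
\end{lemma}
\begin{proof}
For $j=1,2$, both $W+G_j$ and $G_j$ are positive and at most $N$. Hence $|W(\xi,\zeta)|\le(|\xi|_{W+G_j}+|\xi|_{G_j})|\zeta|_N$, and so $f\preceq2W+4G_j$. By Lemma~\ref{lem:structure}(iii), for $\{i,j\}=\{1,2\}$ there is a thin $K$ with
\begin{equation}\label{eq:f}
f\lesssim K/s+sG_i+G_j/s .
\end{equation}
We use two elementary facts. First, $f\preceq3\sum_aQ_afQ_a$ for any three projectors $Q_a$ that sum to $I$. Second, if $Q$ is a projector and $QfQ\preceq QK'Q+cQ$ with $K'\succeq0$, then for all $\Psi\succeq0$,
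\begin{equation}\label{eq:rank}
\tr(QfQ\Psi)\le2\tr(QK'Q\Psi)+2kc\|\Psi\| .
\end{equation}
To see this, apply \eqref{eq:douglas} and multiply on the left by the projector onto the range of $QfQ$, which has rank at most $k$.

\paragraph{Proof of \eqref{eq:A}} Let $P_i$ be the spectral projector of $\Gamma_i$ for eigenvalues above $s^{-2}$. Thus $P_i\preceq s^2\Gamma_i$. Write $t=\tr(\Gamma_1\Lambda)\ge\tr\Lambda$, and use the blocks $P_1\otimes I$, $P_1^\perp\otimes P_2$ and $P_1^\perp\otimes P_2^\perp$. On each block the thin term of \eqref{eq:f} contributes at most $Lt/s$, because $P_1$ commutes with $\Gamma_1$. The other terms contribute as follows.
\begin{itemize}
\item On $P_1\otimes I$, take $i=1$. We get at most $sdt+\tr(P_1\Lambda)\tr(\Gamma_2)/s\lesssim sdt$.
\item On $P_1^\perp\otimes P_2$, take $i=2$. We get at most $s\tr(\Lambda)\tr(\Gamma_2)+t\tr(P_2)/s\lesssim sdt$.
\item On $P_1^\perp\otimes P_2^\perp$ we have $G\preceq2s^{-2}I$. Using \eqref{eq:f} with parameter $1$, and then \eqref{eq:rank}, we get $\bigO(k\kappa/s^2)$.
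\end{itemize}

\paragraph{Proof of \eqref{eq:B}} Now let $P_i$ be the spectral projector for eigenvalues above $\beta$. On $I\otimes P_2^\perp$ take $i=1$, and on $P_1^\perp\otimes P_2$ take $i=2$. By \eqref{eq:f} and \eqref{eq:rank}, each of these blocks contributes $\bigO(Ld/s+k(s\kappa+\beta/s))$. On $P_1\otimes P_2$, use \eqref{eq:f} with parameter $1$. Since $\tr P_i\lesssim d/\beta$, this block contributes $\bigO(Ld+d^2/\beta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
Take $s=\kappa^{-1/6}$ and $\beta=\kappa^{2/3}$. Recall that $L\lesssim d/\kappa$ and $\theta=\kappa^{1/2}$. Lemma~\ref{lem:few} gives $\E k\le d^{2+o(1)}\kappa^{-3/2}$. Apply Lemma~\ref{lem:size} at each leaf with $\Lambda=\Gamma_i^B$, and use $\E\tr(\Gamma_i^A\Gamma_i^B)\lesssim d$:
\begin{align*}
\E\tr(f^AG^B)&\le d^{2+o(1)}\bigl(\kappa^{-5/6}+\kappa^{-1/6}+\kappa^{-3/2}\kappa^{4/3}\bigr),\\
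\theta\,\E\tr f^A&\le d^{2+o(1)}\kappa^{1/2}\bigl(\kappa^{-5/6}+\kappa^{-3/2}\kappa^{5/6}+\kappa^{-2/3}\bigr).
\end{align*}
Both are at most $d^{2+o(1)}\kappa^{-1/6}$, and so is $\theta Ld$. The same holds with the parties exchanged. Lemma~\ref{lem:bellman} completes the proof.
\end{proof}

\subsection{Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:rounds}}\label{sec:finish}
In the tall ensemble $w=\Theta(r)$. Lemma~\ref{lem:reduction} and \eqref{eq:trivial} give $m\gtrsim\sqrt{wd}/\eps^2$ with no assumption on $m$. This is Theorem~\ref{thm:rounds}(a).

Suppose $m\le w^2$. Lemma~\ref{lem:reduction}, combined with Proposition~\ref{prop:oneway} in the tall ensemble and with Propositions~\ref{prop:rounds} and~\ref{prop:any} in the square ensemble, gives respectively
\[
m^{5/2}\gtrsim\frac{w^2d}{\eps^4},\qquad m^{5/2}\gtrsim\frac{d^3}{R^2\eps^4},\qquad m^{25/12}\gtrsim\frac{d^{13/6-o(1)}}{\eps^4}.
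\]
These are the lower bound of Theorem~\ref{thm:main} and parts (b) and (c) of Theorem~\ref{thm:rounds}.

If instead $m>w^2$, then part (a) gives $m\gtrsim(w^2)^t(\sqrt{wd}/\eps^2)^{1-t}$ for all $t\in[0,1]$. The choice $t=1/5$ gives the first two bounds, and $t=1/25$ gives the third.\qed

\appendix
\section{Omitted proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:hoeffding}]
Homogenize $J$ using powers of the trace, and polarize. This gives a permutation-invariant Hermitian $\hat J$ with $\tr(\hat JX^{\otimes n'})=J(X)$ for all Hermitian $X$ of trace one. It is unique, since these tensor powers span the permutation-invariant operators.

Obtain $h_p'$ from $h_p$ by taking the Hermitian part, averaging over permutations of the factors, and applying $X\mapsto X-\tr(\tau X)I$ to every factor. Each operation is an orthogonal projection for $\|\cdot\|_\tau$, so $\|h_p'\|_\tau\le\|h_p\|_\tau$. For Hermitian $X$ of trace one, $\tr(h_p'X^{\otimes p})=\tr(h_p(X-\tau)^{\otimes p})$. By uniqueness,
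\[
\hat J=J(\tau)I+\sum_p\binom{n'}p^{-1}\sum_{S\subseteq[n'],\,|S|=p}(h_p')_S .
\]
The terms for distinct sets $S$ are centered and orthogonal in the state $\tau^{\otimes n'}$. This gives the variance bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Write $y=y_c$ and $s=\sqrt{1-c^2}$. We use that a standard Gaussian matrix with at least $d-3d/C_1$ rows and at most $d/C_1$ columns has least singular value at least $\sqrt d/2$, with probability $1-e^{-\Omega(d)}$ \cite{Ver12}. The estimates below hold on this event when $x$ and $y$ are regular.

In the tall case, let $Q$ project onto the orthogonal complement of the range of $x$. Then $Q(\rho_y-\rho_x)=s\sqrt\nu\,Qg'y^\dagger/\|y\|_2^2$. Its trace norm is at least $s\sqrt\nu\cdot\frac{\sqrt d}2\cdot w\sqrt{\frac m{2w}}\cdot\frac1{2m}\gtrsim s$.

In the square case, let the subscript $1$ denote the first $k=\lfloor d/C_1\rfloor$ rows, and $2$ the other rows. Write $y_2=z+s\sqrt\nu\,g_2'$, where $z$ depends only on $g$. Let $Q$ project onto the orthogonal complement of the columns of $x_2x_1^\dagger$ and $zy_1^\dagger$. It has rank at least $d-3k$, and $(Q,y_1)$ is independent of $g_2'$. Applying $Q$ to the $(2,1)$ block of $\rho_y-\rho_x$ gives $s\sqrt\nu\,Qg_2'y_1^\dagger/\|y\|_2^2$. The $k$ singular values of $y_1$ are at least $\sqrt{m/(2d)}$, and $Qg_2'$ is standard Gaussian on the range of $y_1^\dagger$. So the trace norm is at least $s\sqrt\nu\cdot\frac{\sqrt d}2\cdot k\sqrt{\frac m{2d}}\cdot\frac1{2m}\gtrsim s$.
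\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jn}]
We double the exponent repeatedly, as in \cite{PX97}. Let $U$ have columns $u_i$, and write $[X]_p=(\E\|X\|_p^p)^{1/p}$. For $p\ge2$, let $c_p\ge1$ be the least constant such that $[BU]_p\le c_p\|B\|_p$ for every deterministic $B$ and every sequence satisfying the hypothesis. Then $c_2^2\le2$.

With $P=B^\dagger B$, we have $[BU]_{2p}^2=[U^\dagger PU]_p$. Split $U^\dagger PU$ into its diagonal, the blocks $U_I^\dagger PU_J$ for sibling dyadic intervals $I<J$, and their adjoints. There are $\lceil\log_2d^2\rceil$ scales, and the blocks at one scale occupy disjoint rows and columns. Conditioned on $\mathcal F_{\max I}$, the columns in $J$ satisfy the hypothesis. So at each scale,
\[
\sum_{(I,J)}[U_I^\dagger PU_J]_p^p\le c_p^p\sum_I[PU_I]_p^p\le c_p^p[PU]_p^p\le c_p^{2p}\|P\|_p^p .
\]
The middle step is the pinching inequality for $(PU)^\dagger PU$.

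We take the boundedness in the lemma to mean $\|u_i\|\le1$; this holds in Lemma~\ref{lem:few}, since $\theta\|\zeta_i\|_2^2\le M(\zeta_i)\le1$. Then the diagonal has norm at most $(\sum_i\E\|Pu_i\|^p)^{1/p}\le[PU]_p\le c_p\|P\|_p$. Altogether $c_{2p}^2\le(2\lceil\log_2d^2\rceil+1)c_p^2$. For every fixed power of two $p$, we conclude that
\[
\E\|UU^\dagger\|\le c_p^2d^{4/p}=\bigO\bigl(d^{4/p}(\log d)^{\log_2p}\bigr).
\]
Since $p$ is arbitrary, this is $d^{o(1)}$.
\end{proof}

\end{document}
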